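# Weaker Second Opinions: Eliciting Decision-Relevant Outcomes That Only One Agent Knows

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who asks an expert for the simplest set of outcomes that matters to her decision cannot see what was left out. Hudson, Sosis and Petrov deter omissions with a second agent who knows everything the first one knows. We determine what is possible when no such agent exists. Suppose the second agent is missing $I$ bits, the principal performs $q$ checks, and bounded rewards are optimized to within $\gamma$. The optimal worst-case probability of missing the decision-relevant outcome set is, up to universal constants,

$$\min\Big\{1,\ \gamma+\sqrt{\gamma I/\log(q+1)}\Big\}.$$

The upper bound comes from a zero-sum mechanism that knows neither the prior nor the principal's decision rule, and it does not depend on the number of outcomes. The lower bound holds for every mechanism. We also characterize what can be done with one agent. For every class of possible principals, the strongest incentive against omissions is inversely proportional to the Littlestone dimension of the class, and one check attains it. We then give matching bounds for a principal who can read only small partitions, and for eliciting the predictions themselves.

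## 1 Introduction

An expert who advises a decision maker must choose which possibilities to mention. Mentioning all of them overwhelms her, while mentioning too few may hide the one that would have changed her mind. Hudson, Sosis and Petrov (2026) model this choice as a partition of the outcomes, and ask for the simplest partition that no further detail would overturn. In their *second opinion mechanism*, one agent proposes a partition and is penalized if another finds a refinement that changes the decision.

That mechanism relies on the two agents having the same information. Yet the omissions we most need to prevent concern things only one agent knows. The most capable AI system, for example, may have no equally informed rival that we trust to compete with it.

Consider a principal deciding whether to ship a product, with time to read a few lines. The product can fail in a million ways, one of which would change her decision, and only one agent knows which. If that agent stays silent, the other can only guess. Deterrence then requires a penalty on the order of a million times the reward for a simpler report. Once rewards are scaled to a fixed range, the remaining incentives are so small that a slight training error erases them.

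The informed agent's advantage in this example is only twenty bits. We ask whether the cost of eliciting what it knows can scale with those twenty bits rather than with the million places to look, whatever form the advantage takes.

### 1.1 Our Contribution

We show that it can, and find the optimal rate. The idea is to pay the expert for correcting a learner's model of the principal, and to check one correction at random. If the model is still wrong anywhere, the expert has left a reward unclaimed. Since the learner improves quickly, few corrections can be profitable, so each one can carry a large share of the reward budget.

With a fixed learner, this gives a mechanism for a single agent. If the principal belongs to a class of Littlestone dimension $d$, any omission costs the agent $\Omega(1/d)$. For every class, no scoring rule can guarantee more than $O(1/d)$ across the agent's possible beliefs, even by checking everything (Theorem 3.1).

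Our main result needs no knowledge of the class. A weaker agent supplies the learner and plays a zero-sum game against the expert. Every approximate equilibrium achieves the failure probability displayed in the abstract, and no mechanism improves on it by more than a constant factor (Theorem 3.3). Thus one check suffices when rewards are optimized to precision about $1/I$. Further checks help only logarithmically.

If some partition with $C$ cells cannot be overturned, the principal can reach her full-information decision without ever reading a partition with more than $C^2$ cells. This limit is exact (Theorem 3.4). Finally, we allow the expert to be uncertain and find the optimal one-check rate for eliciting all of its probabilities at once. This elicits a prediction together with its decision-relevant partition (Theorem 3.5).

### 1.2 Literature Review

Hudson et al. (2026), building on Hudson (2025), treat agents with identical beliefs. They also prove that a single agent cannot be incentivized. The scoring rules in that result cannot ask whether a refinement changes the decision, while their two-agent mechanism can. We allow this check in both settings.

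Debate (Irving et al., 2018; Brown-Cohen et al., 2025) relies on an opponent with access to the relevant facts. Chen, Kalai and Xi (2026) remove the opponent when the computation tolerates a small fraction of wrong oracle answers, or when the oracle has low degree. Li et al. (2026) show that, with black-box judgments, the number of checks must grow with the fractional block sensitivity of a claim. The claim that nothing was omitted is extremely sensitive, since one answer can overturn it. We avoid that barrier by asking for incentives rather than unconditional soundness, as in rational proofs (Azar and Micali, 2012). Azar et al. (2026) combine inspections against overstatement with payments against understatement when eliciting a count.

Paying an agent to change someone's mind is due to Grace (2014), and Hubinger (2020) proposes training one model to move another's forecast of a human's judgment. Our bets resemble those of Hanson's (2003) market maker, whose loss is known to correspond to the regret of an online learner (Abernethy et al., 2013). Hartline et al. (2020) let an agent choose the one coordinate on which it is scored, in order to reward effort under a known prior. We require accuracy on every coordinate.

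The learning tools we use are known. They are weighted majority (Littlestone and Warmuth, 1994), the dimension of Littlestone (1988), and the regret bound of Alon et al. (2021). Our factor of $\log q$ parallels the tradeoff between membership and equivalence queries in Bshouty et al. (1996), where the teacher is truthful. The tree argument for Theorem 3.1 is a simple form of the link between martingales and convex potentials used by Srebro et al. (2011). Our contribution is the equilibrium guarantee when teacher and learner are both strategic, together with the matching limits on all mechanisms.

## 2 Model

Let $\Omega$ and $\mathcal A$ be finite sets of outcomes and actions, and let $\Pi_\Omega$ be the partition of $\Omega$ into singletons. Until Section 3.4, a prediction $P\in(\Delta\Omega)^{\mathcal A}$ is fixed. We write $D(\Pi)$ for the action the principal takes after seeing $P$ coarsened to the partition $\Pi$.

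A refinement $\Pi'$ of $\Pi$ *changes the decision* if $D(\Pi)$ and $D(\Pi')$ are at distance at least $\delta>0$ in a given metric. Our examples use the discrete metric with $\delta=1/2$. A partition is *stable* if no refinement changes the decision. A known simplicity function $S$ strictly increases under strict coarsening. Following Hudson et al., $\Pi^*$ is the set of simplest stable partitions, and $\Pi^{*+}$ is the set of simplest partitions for which $\Pi_\Omega$ does not change the decision.

A *comparison* asks whether a given strict refinement of a given partition changes the decision. More generally, let $X$ be a finite set of yes-or-no questions, by default the set of all comparisons. A *key* $z\in\{0,1\}^X$ lists an answer to each question, and $Z$ denotes the true key. The true key determines $\Pi^*$ and $\Pi^{*+}$. An *audit* reveals one answer $Z(x)$. Mechanisms have no other access to $D$.

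An *environment* is a finitely supported joint distribution of $Z$ and two signals. The *expert* sees $\sigma$, all other agents see $\tau$, and $\sigma$ includes $\tau$. The *gap* is

$$H(Z\mid\tau)-H(Z\mid\sigma),$$

measured in bits. The expert is *informed* if $\sigma$ determines $Z$. The setting of Hudson et al. has gap zero.

A *mechanism* is a finite game with perfect recall among the expert and any number of other agents. It may randomize, run audits adaptively, and announce their results. It ends with an output and a reward in $[-1,1]$ for each agent. Agents are risk-neutral and know the environment.

A *$\gamma$-equilibrium* is a mixed strategy profile in which no agent can raise its ex ante expected reward by more than $\gamma$. One always exists, by Nash's theorem. The parameter $\gamma$ can represent training error, or hidden preferences worth at most $\gamma$ to each agent.

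## 3 Mechanisms and Results

### 3.1 Eliciting from a Single Agent

Suppose $Z$ is known to lie in a class $\mathcal H\subseteq\{0,1\}^X$. Consider complete binary trees whose internal nodes are labeled by questions and whose two outgoing edges are labeled by the two answers. The *Littlestone dimension* of $\mathcal H$ is the largest depth of such a tree in which every root-to-leaf path agrees with some key in $\mathcal H$. It is at most $\log_2|\mathcal H|$.

A *scoring rule* offers the agent finitely many reports. Each report determines a forecast $f\in[0,1]^X$ and a procedure that runs audits and pays a reward in $[-1,1]$. For a belief $\rho\in\Delta\mathcal H$, call $f$ *$\varepsilon$-wrong* if $|f(x)-\mathbb E_\rho z(x)|\ge\varepsilon$ for some $x$. The rule has *margin* $\gamma$ if, under every belief, each report with an $\varepsilon$-wrong forecast earns at least $\gamma$ less in expectation than the best report.

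**Theorem 3.1.** *There is a universal $c>0$ such that the following hold for every class of Littlestone dimension $d\ge1$ and every $\varepsilon\in(0,1/2]$.*

*(a) Some scoring rule with one audit has margin at least $c\varepsilon^3/d$.*

*(b) No scoring rule has margin above $4/d$, even if it audits every question.*

All proofs appear in Appendix A. In (a), the agent submits a sequence of bets against an online learner's forecasts and pays a small fee for each. Stopping while the forecast is wrong forgoes a profitable bet. Betting for too long loses money, because the fees eventually exceed the learner's regret.

If the agent is informed, rounding a forecast that is not $1/2$-wrong recovers $Z$, and hence $\Pi^*$ and $\Pi^{*+}$. For example, take the expected utility principal of Hudson et al., with $N$ outcomes and unknown $b$-bit utilities. Then $d\le bN$, so one comparison gives margin $\Omega(1/(bN))$, although there are $2^{\Theta(N\log N)}$ comparisons.

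### 3.2 Weaker Second Opinions

The designer may not know a small class containing the principal. We therefore ask a second agent, the *bookmaker*, to provide the learner.

A *menu* is a finite set of *positions*. Each position offers a finite set of *bets*, which are functions $b:\{0,1\}^X\to[-1,1]$. Given $\sigma$, each position is either right or wrong, in a sense specified in each application. The menu has *edge* $2\kappa\in(0,1]$ if every wrong position offers a bet with $\mathbb E[b(Z)\mid\sigma]\ge2\kappa$.

Fix a length $L$. A *book* gives a starting position and, after each sequence of at most $L$ offered bets, the next position. A *run* $u=(b_1,\dots,b_T)$ is such a sequence. Write $|u|=T$ and $g(u)=\sum_t b_t(Z)$. The *correction mechanism* is as follows.

1. The bookmaker submits a book.
2. The expert sees the book and submits two runs from the starting position, a *correction* $u$ and an *exploit* $v$. The result is the position at the end of $u$.
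3. Each run has $L$ slots, and one of the $2L$ slots is drawn uniformly. The expert receives $(b(Z)-\kappa)/2$ for a bet $b$ in $u$, receives $b(Z)/2$ for a bet $b$ in $v$, and receives zero for an empty slot. The bookmaker receives the negative of this amount.

The exploit disciplines the bookmaker. Without it, she could offer bets that barely cover their fee until the length limit is reached, and then announce a wrong position at no cost. With it, the expert can take those same bets without the fee and win a large amount.

**Lemma 3.2.** *Suppose the menu has edge $2\kappa$, and the bookmaker has a strategy under which $\mathbb E\,g(u)\le R$ however the expert selects a run $u$. For $L=\max\{1,\lceil\sqrt{R/\gamma}\,\rceil\}$, the result in every $\gamma$-equilibrium is wrong with probability at most*

$$\frac{16\gamma+6\sqrt{\gamma R}}{\kappa}.$$

To use $q$ audits, let $r=\lceil q/2\rceil$. A *claim* specifies the answers to at most $r$ questions. A position is a set of claims such that at most $r$ keys satisfy none of them. We call those keys its *survivors*. Each claim in the set is offered as a bet that pays $2/5$ if true and $-3/5$ if false. The position is right if $Z$ is a survivor.

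Settling one bet takes at most $r$ audits. A further $r-1$ audits select among the survivors of the result, and the mechanism outputs the partition determined by the selected key.

**Theorem 3.3.** *Let $\gamma\in(0,1]$, $I\ge0$ and $q\ge1$, and set*

$$\Phi=\min\left\{1,\ \gamma+\sqrt{\frac{\gamma I}{\log_2(q+1)}}\right\}.$$

*(a) With $L$ depending only on $\gamma$, $I$ and $q$, the correction mechanism has the following guarantee. In every environment with an informed expert and gap at most $I$, every $\gamma$-equilibrium outputs a partition in $\Pi^*$ with probability at least $1-80\Phi$. The same holds for $\Pi^{*+}$.*

*(b) There is an environment with an informed expert and gap at most $I$ in which every mechanism with at most $q$ audits has a $\gamma$-equilibrium that misses $\Pi^*$ with probability at least $\Phi/72$. In this environment, the partition in $\Pi^*$ has at most two cells.*

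Part (b) covers mechanisms that know the environment, are not zero-sum, and use any number of rounds and weaker agents.

For (a), the bookmaker can offer exactly the claims to which she assigns probability at most $1/(r+1)$. Each true claim teaches her about $\log q$ bits, so she loses only about $I/\log q$. For (b), we give the expert many facts to disclose. It can withhold one while barely changing either the distribution of its messages or the results of the audits.

The principals used in (b) also show why a new mechanism is needed. Let $\Omega=\{0,\dots,n\}$ with $n\ge2$, and let $W\subseteq[n]=\{1,\dots,n\}$. Define $D_W(\Pi)=a_2$ if $\Pi$ consists of singletons and one pair, and exactly one member of that pair lies in $W$. Otherwise let $D_W(\Pi)=a_1$. Since $D_W(\Pi_\Omega)=a_1$, a partition is stable exactly when no cell meets both $W$ and its complement. So the only member of $\Pi^*$ is $\{W,\Omega\setminus W\}$, with any empty cell dropped.

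Now run the second opinion mechanism with $W$ a uniformly random singleton known only to the first agent, and $S$ a fixed function of the number of cells. Always reporting $\{\Omega\}$ earns at least $S(\{\Omega\})-8/n$, because a challenge succeeds with probability at most $2/n$ and the penalty is $4$. By never challenging, the second agent holds the first to the expected simplicity of its report. In every equilibrium, the first agent therefore reports the unstable partition $\{\Omega\}$ with probability $1-O(1/n)$. The gap is only $\log_2 n$ bits.

### 3.3 Reading Only Small Partitions

Even one comparison may involve a partition too large to read. This can be avoided whenever the decision has a short, stable explanation.

**Theorem 3.4.** *Use the discrete metric and measure simplicity by the number of cells. Suppose the principal is known to have a stable partition with at most $C$ cells, where $C\ge2$.*

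*(a) The comparisons between partitions with at most $C^2$ cells determine $\Pi^{*+}$. Hence the mechanisms of Theorems 3.1(a) and 3.3(a) elicit $\Pi^{*+}$, with the same guarantees, while auditing only such comparisons.*

*(b) No mechanism that audits only partitions with fewer than $C^2$ cells elicits $\Pi^{*+}$ in every equilibrium for all such principals, even with gap zero.*

*(c) For $C=2$ and audits of partitions with at most four cells, the lower bound $\Phi/72$ holds for $\Pi^{*+}$. It also holds for merely naming the full-information action.*

Two partitions that lead to different actions cannot both be stable, and their common refinement exposes one of them. That refinement is all the principal needs to read. The size limit in (a) holds off the equilibrium path as well as on it.

### 3.4 Eliciting Predictions

We now let the expert be uncertain. Write $\mu(x)=\Pr[Z(x)=1\mid\sigma]$. A mechanism that outputs a forecast $f$ *fails* if $|f(x)-\mu(x)|\ge\varepsilon$ for some question $x$.

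We apply the correction mechanism with a new menu. Positions are forecasts with values in a finite grid that comes within $\varepsilon/4$ of every point of $[0,1]$. For each question $x$ and sign $s\in\{-1,1\}$, position $f$ offers the bet

$$b(z)=\tfrac12\big[s\,(z(x)-f(x))-\varepsilon/2\big].$$

**Theorem 3.5.** *Let $\gamma\in(0,1]$, $I\ge0$ and $\varepsilon\in(0,1/4]$, and set*

$$\Psi=\min\left\{1,\ \frac\gamma\varepsilon+\sqrt{\frac{\gamma I}{\varepsilon^3}}\right\}.$$

*(a) With one audit and $L$ depending only on $\gamma$, $I$ and $\varepsilon$, the correction mechanism fails with probability at most $128\Psi$ in every $\gamma$-equilibrium of every environment with gap at most $I$.*

*(b) In some environment with gap at most $I$, every mechanism with one audit has a $\gamma$-equilibrium that fails with probability at least $\Psi/64$.*

To elicit a prediction together with its partition, suppose the expert knows the decision rule. Fix a finite set $\mathcal N$ of predictions that approximates every prediction to within $\varepsilon$ in total variation for each action. Let $X$ contain the comparisons for every $P\in\mathcal N$, along with the questions "would action $a$ produce an outcome in $E$?" for all $a\in\mathcal A$ and $E\subseteq\Omega$.

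Given the output $f$, choose $\hat P\in\mathcal N$ to minimize $\max_{a,E}|\hat p_a(E)-f(a,E)|$. Unless the mechanism fails, this minimum is below $2\varepsilon$. So $\hat P$ is within $3\varepsilon$ of the expert's belief in total variation for every action, including those not taken. Rounding $f$ on the comparisons for $\hat P$ then gives $\Pi^*$ and $\Pi^{*+}$ for $\hat P$ exactly.

Auditing a question about action $a$ requires trying that action, so the principal must randomize, as in Chen et al. (2011). She can audit and pay with probability only $\lambda$, and otherwise act as she prefers. This replaces $\gamma$ by $\gamma/\lambda$ in (a).

## 4 Extensions

A book can be submitted as a program, which the mechanism evaluates only along the two runs. With one audit, it need not describe a whole key. A position can consist of a partition $\Pi$ and a procedure that proposes a decision-changing refinement of each simpler partition. The offered claims are that a specified refinement of $\Pi$ changes the decision, or that a specified proposed refinement does not. If no claim is true, then $\Pi\in\Pi^*$. The bookmaker can read such a position off her weighted majority key, so that every offered claim has at most half of her weight, and the proof of Theorem 3.3(a) applies unchanged. We do not claim that the agents can always find good strategies efficiently.

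The expert also need not know everything the bookmaker knows. The proofs of the upper bounds go through if the expert's beliefs are conditioned on the submitted book and the gap is defined as $H(Z\mid\tau)-H(Z\mid\sigma,\tau)$.

Two questions remain open. The first is the optimal dependence on the number of audits when the expert is uncertain. The second is the corresponding rate when several experts must pool their information before any of them can see what is relevant.

## Appendix A: Proofs

### Proof of Theorem 3.1

**(a)** We use the regret bound of Alon et al. (2021), writing each randomized prediction as its mean. There is a universal constant $K$ such that, for every $L$, some learner maps each history $(x_1,y_1),\dots,(x_{t-1},y_{t-1})$ to a forecast $f_t\in[0,1]^X$ and satisfies

$$\sum_{t=1}^L\big(|f_t(x_t)-y_t|-|z(x_t)-y_t|\big)\le K\sqrt{dL}\tag{1}$$

for all $z\in\mathcal H$ and all sequences in $(X\times\{0,1\})^L$. The $t$-th summand equals $(2y_t-1)(z(x_t)-f_t(x_t))$.

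Let $L=\max\{2,\lceil16K^2d/\varepsilon^2\rceil\}$. A report is a sequence $(x_t,y_t)_{t\le T}$ with $0\le T\le L$. Its forecast is $f_{T+1}$, chosen arbitrarily if $T=L$. Draw $t$ uniformly from $[L]$. If $t>T$, pay zero. Otherwise audit $x_t$ and pay half of

$$e_t=(2y_t-1)\big(Z(x_t)-f_t(x_t)\big)-\varepsilon/2.$$

The expected reward is $\mathbb E\sum_t e_t/(2L)$.

If $T=L$, then (1) gives $\sum_t e_t\le-\varepsilon L/4\le-\varepsilon/2$, while the empty report earns zero. If $T<L$ and the forecast is $\varepsilon$-wrong at $x$, then appending $(x,y)$ for the appropriate $y$ raises $\mathbb E\sum_t e_t$ by at least $\varepsilon/2$. The margin is therefore at least $\varepsilon/(4L)=\Omega(\varepsilon^3/d)$.

**(b)** Take a tree of depth $d$ as in the definition, and choose a key in $\mathcal H$ for each leaf that agrees with the path to it. For a node $v$, let $\rho_v$ be uniform on the keys of the leaves below $v$, and let $V(v)$ be the best expected reward under $\rho_v$.

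Suppose $v$ has question $x$ and children $v_0,v_1$. Take an optimal report for $\rho_v$, with forecast $f$. For some $y\in\{0,1\}$ we have $|f(x)-y|\ge1/2$, so this report is $\varepsilon$-wrong under $\rho_{v_y}$. Expected reward is linear in the belief, and $\rho_v=(\rho_{v_0}+\rho_{v_1})/2$. Margin $\gamma$ therefore implies

$$V(v)\le\tfrac12\big(V(v_0)+V(v_1)-\gamma\big).$$

Iterating down the tree gives $-1\le V(\text{root})\le1-d\gamma/2$, so $\gamma\le4/d$. ∎

### Proof of Lemma 3.2

Let $G=g(u)-\kappa|u|+g(v)$. The expert's expected reward is $\mathbb E G/(4L)$. In a $\gamma$-equilibrium, neither agent can move $\mathbb E G$ in its own favor by more than $\Gamma=4L\gamma$.

If the bookmaker switches to the strategy in the hypothesis, then $\mathbb E G\le2R$. So $\mathbb E G\le2R+\Gamma$ in equilibrium. It follows that no strategy of the expert achieves $\mathbb E G>2R+2\Gamma$ against the bookmaker's equilibrium strategy.

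Let $F$ be the event $|u|=L$. We consider three deviations. In each, the expert draws $(u,v)$ from its equilibrium strategy and then modifies the pair.

First, it can submit $(\varnothing,v)$ on $F$ and two empty runs otherwise. By the bound just shown,

$$\mathbb E[g(v)\mathbf 1_F]\le2R+2\Gamma.$$

Second, it can replace $(u,v)$ by $(\varnothing,u)$ on $F$. This raises $G$ by $\kappa L-g(v)$ on $F$, so

$$\kappa L\Pr[F]\le\Gamma+\mathbb E[g(v)\mathbf 1_F]\le2R+3\Gamma.$$

Third, when $|u|<L$ and the result is wrong, it can append to $u$ a bet with $\mathbb E[b(Z)\mid\sigma]\ge2\kappa$. The book and the runs are independent of $Z$ given $\sigma$, so this gains at least $\kappa$ in conditional expectation after the fee. Hence $\kappa\Pr[\text{wrong and not }F]\le\Gamma$.

Combining the last two bounds,

$$\kappa\Pr[\text{wrong}]\le4L\gamma+12\gamma+2R/L.$$

The lemma follows because $\sqrt{R/\gamma}\le L\le1+\sqrt{R/\gamma}$. ∎

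### A Lemma for the Lower Bounds

Our lower bounds use environments of the following form. A *hard case* occurs with probability $\alpha$, and all agents know whether it does. Outside it, the key is fixed. Within it, a state $\theta$ is drawn and shown to the expert, and the key is drawn from a distribution that depends on $\theta$.

**Lemma A.1.** *Fix a mechanism and a random pair of states $(\theta,\theta')$, each distributed as the hard-case state. Suppose that:*

1. *either the other agents learn nothing about the state, or they all see it and $\theta'$ is a bijective function of $\theta$;*
2. *no output is correct for both $\theta$ and $\theta'$;*
3. *for every strategy profile, if the agents act as though the state were $\theta'$, then the plays in true state $\theta$ and in true state $\theta'$ can be coupled to coincide with probability at least $1-\eta$.*

*Then some $4\alpha\eta$-equilibrium has an incorrect output with probability at least $\alpha(1-\eta)/2$.*

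*Proof.* Let $s$ be an exact equilibrium. Define $\tilde s$ to agree with $s$ outside the hard case. Within it, agents who see $\theta$ replace it by $\theta'$, drawn from its conditional distribution, and then follow $s$.

In condition 3, the play in true state $\theta$ is the hard-case play under $\tilde s$. The play in true state $\theta'$ is distributed as the hard-case play under $s$. Each agent's expected rewards under $s$ and $\tilde s$ therefore differ by at most $2\alpha\eta$.

If only the expert sees the state, its deviations earn the same against both profiles. Every other deviation from $\tilde s$ either does not depend on the state or can be written as a function of $\theta'$. By condition 3, it earns within $2\alpha\eta$ of the corresponding deviation from $s$. So $\tilde s$ is a $4\alpha\eta$-equilibrium.

Whenever the coupled plays coincide, at least one is incorrect, by condition 2. The failure probabilities of $s$ and $\tilde s$ thus sum to at least $\alpha(1-\eta)$. ∎

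### Proof of Theorem 3.3

Write $J=I/\log_2(q+1)$.

**(a)** If $Z$ is not a survivor, it satisfies an offered claim. So the menu has edge $2/5$, and we take $\kappa=1/5$.

If $Z$ is a survivor, the mechanism identifies it by repeatedly auditing a question on which two remaining survivors differ. This takes at most $r-1$ audits, for a total of at most $2r-1\le q$. It remains to bound $R$.

Let $k=r+1$. The bookmaker keeps weights on keys, starting from $w_0(z)=\Pr[Z=z\mid\tau]$. She offers every claim whose satisfying keys carry at most a $1/k$ fraction of the current total weight. After a bet, she multiplies by $k$ the weight of each key that satisfies its claim.

These are valid positions. Suppose there were $k$ distinct survivors. Some set of at most $k-1=r$ questions distinguishes them all, since each added question can be chosen to split a group that is not yet distinguished. Their answers to these questions form $k$ mutually exclusive claims. One of these has at most a $1/k$ fraction of the weight, so it is offered and is satisfied by a survivor. This is a contradiction.

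Each bet multiplies the total weight by at most $2-1/k$. We have $2-1/k\le k^{3/5}$, by direct calculation for $k=2,3$ and because $k^{3/5}>2$ for $k\ge4$. If a run $u$ has $T$ claims and $T^+$ of them are true, comparing the weight of $Z$ with the total gives

$$w_0(Z)\,k^{T^+}\le k^{3T/5}.$$

Hence $g(u)=T^+-3T/5\le\log_k(1/w_0(Z))$. The expert is informed, so $H(Z\mid\tau)\le I$. Since $k^2\ge q+1$,

$$\mathbb E\,g(u)\le I/\log_2k\le2J.$$

Lemma 3.2 with $R=2J$ bounds the failure probability by $80\gamma+30\sqrt{2\gamma J}$. As it is also at most $1$, it is at most $80\Phi$.

**(b)** We use two properties of the principals $D_W$.

- **(P1)** If $|W|$ and $|W'|$ have different parity, no output is correct for both.
- **(P2)** For each $W'$ and each audit, at most eight choices of $e\notin W'$ make the answers under $W'$ and $W'\cup\{e\}$ differ.

The first holds because the partition in $\Pi^*$ determines $W$, given that $0\notin W$. The second holds because each value $D_W(\Pi)$ depends on the membership in $W$ of at most two outcomes.

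Let $\alpha=\min\{1,\sqrt{\gamma J}/8\}$.

*Case 1: $\alpha\ge\gamma$.* Let $m$ be the smallest odd integer that is at least $8\alpha/\gamma$, so that $8\le m\le10\alpha/\gamma$. Let $n=9qm$. The hard case has probability $\alpha$. Within it, $|W|$ is uniform on $\{0,\dots,m\}$, the set $W$ is uniform given its size, and only the expert sees it. Outside it, $W=\varnothing$.

There are at most $(\mathrm en/m)^m\le(25q)^m\le(q+1)^{5m}$ possible sets $W$. So the gap is at most

$$5\alpha m\log_2(q+1)\le\frac{50\alpha^2}{\gamma}\log_2(q+1)\le I.$$

If $W$ is nonempty, form $W'$ by deleting a uniformly random element $e$. If $W$ is empty, let $W'$ be a uniformly random set of size $m$. Then $W'$ has the same distribution as $W$. Their sizes have different parity because $m$ is odd, so (P1) gives condition 2 of Lemma A.1.

For condition 3, run both plays with the same randomness for the agents and the mechanism. They coincide until some audit receives different answers. Condition on this randomness and on $W'$, with $|W'|<m$. The play in true state $W'$ is then fixed, while $e$ is uniform on at least $n-m+1$ outcomes. By (P2), at most $8q$ of these affect an audit in that play. So the plays differ with probability at most

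$$\frac1{m+1}+\frac{8q}{n-m+1}\le\frac2m.$$

Taking $\eta=2/m$ gives $4\alpha\eta\le\gamma$ and $\eta\le1/4$. Lemma A.1 yields a $\gamma$-equilibrium that fails with probability at least $3\alpha/8$.

*Case 2: $\alpha<\gamma$.* Let $n=16q$, and let the hard case have probability $\gamma/2$. Within it, $W$ is equally likely to be empty or a uniformly random singleton. Outside it, $W=\varnothing$. All agents see $W$, so the gap is zero.

Let the agents play an exact equilibrium outside the hard case, and fixed strategies that ignore $W$ within it. A deviation gains at most $2\cdot\gamma/2$, so this is a $\gamma$-equilibrium. By (P2), the plays for the empty set and for a random singleton coincide with probability at least $1-8q/n=1/2$. When they do, one of them fails, by (P1). So the failure probability is at least $(\gamma/2)(1/4)=\gamma/8$.

In both cases the failure probability is at least $\max\{\alpha,\gamma\}/8$. Since $\Phi\le9\max\{\alpha,\gamma\}$, it is at least $\Phi/72$. ∎

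### Proof of Theorem 3.4

**(a)** Write $\Pi\vee\Pi'$ for the coarsest common refinement of two partitions. It has at most $|\Pi||\Pi'|$ cells. Let $\Pi_0$ be a stable partition with at most $C$ cells.

From the answers to the permitted comparisons, find a partition $\hat\Pi$ with at most $C$ cells whose decision is not changed by any refinement with at most $C^2$ cells. One exists, since $\Pi_0$ qualifies. Then

$$D(\hat\Pi)=D(\hat\Pi\vee\Pi_0)=D(\Pi_0)=D(\Pi_\Omega).$$

For any $\Pi$ with at most $C$ cells, we therefore have $D(\Pi\vee\hat\Pi)=D(\hat\Pi)=D(\Pi_\Omega)$. So $\Pi$ leads to the full-information action exactly when $\Pi\vee\hat\Pi$ does not change its decision. This is either trivially true or a permitted comparison. Every member of $\Pi^{*+}$ has at most $C$ cells, so $\Pi^{*+}$ is determined. Restricting $X$ to these comparisons increases neither the Littlestone dimension nor $H(Z\mid\tau)$.

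**(b)** Let $\Omega$ be a $C\times C$ grid. Let $D_1(\Pi)=a_2$ if $\Pi$ refines the partition into columns, and $D_1(\Pi)=a_1$ otherwise. Let $D_2$ agree with $D_1$ except that $D_2(\Pi_\Omega)=a_1$.

The partition into columns is stable for $D_1$. The partition into rows is stable for $D_2$, because only $\Pi_\Omega$ refines both. The two rules agree on every partition with fewer than $C^2$ cells, so they induce the same game and have the same equilibria. However, $\Pi^{*+}$ consists of the column partition for $D_1$ and of $\{\Omega\}$ for $D_2$.

**(c)** For $W\subseteq[n]$ and $\Omega=\{0,\dots,n\}$, let $D'_W(\Pi)$ be the parity of the number of outcomes that lie in cells contained in $W$. The partition $\{W,\Omega\setminus W\}$ is stable, and the full-information action is the parity of $|W|$. If $|W|$ is even, then $\{\Omega\}$ is the only member of $\Pi^{*+}$. If $|W|$ is odd, it is not a member. So (P1) holds for both tasks.

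Adding $e$ to $W'$ changes $D'_{W'}(\Pi)$ only if some cell $\pi$ satisfies $\pi\setminus W'=\{e\}$. An audit involves at most eight cells, so (P2) holds. The proof of Theorem 3.3(b) used only these two properties. ∎

### Proof of Theorem 3.5

**(a)** A position with $|f(x)-\mu(x)|\ge\varepsilon$ offers a bet with conditional expected value at least $\varepsilon/4$. So we take $\kappa=\varepsilon/8$.

The bookmaker starts from $\rho_0(z)=\Pr[Z=z\mid\tau]$. Her position $f_t$ rounds the mean $m_t$ of $\rho_t$ to the grid. After a bet $b$ with question $x$ and sign $s$, she sets $\rho_{t+1}(z)\propto\rho_t(z)\exp(2\varepsilon s\,z(x))$. By Hoeffding's lemma, the logarithm of the normalizing constant is at most $2\varepsilon s\,m_t(x)+\varepsilon^2/2$. Hence

$$\ln\frac{\rho_{t+1}(Z)}{\rho_t(Z)}\ge2\varepsilon\Big[s\big(Z(x)-m_t(x)\big)-\frac\varepsilon4\Big]\ge4\varepsilon\,b(Z).$$

Let $\rho_u$ be her distribution at the end of a run $u$. Summing gives $4\varepsilon\,g(u)\le\ln(\rho_u(Z)/\rho_0(Z))$.

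Given $\sigma$ and $u$, the distribution $\rho_u$ is fixed and $Z$ has distribution $\Pr[\,\cdot\mid\sigma]$. Gibbs' inequality gives $\mathbb E\log_2\rho_u(Z)\le-H(Z\mid\sigma)$. Also, $\mathbb E\log_2\rho_0(Z)=-H(Z\mid\tau)$. So $\mathbb E\,g(u)\le I/(4\varepsilon)$.

Lemma 3.2 now bounds the failure probability by $128\gamma/\varepsilon+24\sqrt{\gamma I/\varepsilon^3}$, and hence by $128\Psi$.

**(b)** Let $X=[n]$. In the hard case, $\theta$ is uniform on $\{-1,1\}^n$, and the answers $Z(x)$ are conditionally independent with means $1/2+\varepsilon\theta_x$. This describes $n$ actions, each of which succeeds or fails.

Form $\theta'$ by flipping a uniformly random coordinate $e$. No forecast at $e$ is at distance less than $\varepsilon$ from both means, so condition 2 of Lemma A.1 holds. Couple the two keys so that they agree off $e$ and differ at $e$ with probability $2\varepsilon$. The coordinate $e$ is independent of $\theta'$, and the single audit is chosen before any answer is seen. So condition 3 holds with $\eta=2\varepsilon/n\le1/2$. If the hard case has probability $\alpha$, the lemma gives an $(8\alpha\varepsilon/n)$-equilibrium that fails with probability at least $\alpha/4$.

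Let

$$\alpha_0=\min\Big\{1,\frac{\gamma}{8\varepsilon}\Big\},\qquad\alpha_1=\min\Big\{1,\frac18\sqrt{\frac{\gamma I}{\varepsilon^3}}\Big\}.$$

If $\alpha_1\le\alpha_0$, take $\alpha=\alpha_0$ and $n=1$, and show $\theta$ to all agents. The gap is zero, and $\theta'=-\theta$ is a bijective function of $\theta$.

If $\alpha_1>\alpha_0$, take $\alpha=\alpha_1$ and $n=\lceil8\alpha\varepsilon/\gamma\rceil\le16\alpha\varepsilon/\gamma$, and show $\theta$ only to the expert. The binary entropy function satisfies $h(p)\ge4p(1-p)$, so the gap is

$$\alpha n\big(1-h(1/2+\varepsilon)\big)\le4\alpha n\varepsilon^2\le64\alpha^2\varepsilon^3/\gamma\le I.$$

In both cases $8\alpha\varepsilon/n\le\gamma$, and the failure probability is at least $\max\{\alpha_0,\alpha_1\}/4\ge\Psi/64$. ∎
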